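\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem*{remarks}{Remarks}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}

\title{A short proof of the run length formula\\ for multi-sensor change-point detection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Xie and Siegmund gave an asymptotic formula for the average run length (ARL) of a window limited rule that monitors a large number of Gaussian data streams. We give a short and complete proof. The probability of a false alarm is decomposed according to the window at which the statistic is largest. Hypercontractivity removes the distant competitors of that window, and local asymptotic normality turns the nearby ones into four independent random walks. The constant in the formula is the probability that all four stay negative. No conditional local limit theorem, Poisson approximation or separate proof of uniform integrability is needed. One derivative of the function defining the statistic suffices, so one-sided and thresholded statistics are covered without smoothing.
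\end{abstract}

\section{Introduction}

A sequential change-point procedure is usually calibrated by its average run length (ARL), the expected time to an alarm when nothing has changed. This quantity is large by design and expensive to simulate, so there is a long-standing interest in analytic approximations. For the generalized likelihood ratio rule in a single normal sequence, one was obtained by Siegmund and Venkatraman \cite{SV}.

Xie and Siegmund \cite{XS} considered $N$ parallel streams, of which an unknown subset may change. Their procedure applies a function $g$ to the standardized sum of each stream over a window of recent observations, adds the results, and stops when the total is large for some window. Their main result, Theorem~1 of \cite{XS}, gives the ARL as $N\to\infty$.

The derivation in \cite{XS} has two parts. The first is a tail approximation for a scan statistic, due to Siegmund, Yakir and Zhang \cite{SYZ11}. It is stated there for smooth $g$ and window lengths of order $N$, with a sketch of the proof. The method is a likelihood ratio transformation, whose key ingredient is a local limit theorem conditional on a ``local'' $\sigma$-algebra \cite{SYZ10}. The second part is the asymptotic exponentiality and uniform integrability of the stopping time, for which \cite{XS} refers to the arguments of \cite{SV,SY}. The whole method is developed in Yakir's book \cite{Yakir}, and it is adapted to changes of slope in \cite{CXG}.

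In this paper we prove the formula from four textbook results, each stated where it is used. They are the ordinary local limit theorem, Nelson's inequality, Le Cam's expansion of a log likelihood ratio, and the Sparre Andersen--Spitzer formula. The main observation is that, after exponential tilting, the difference between the statistics of two neighboring windows is a log likelihood ratio in a regular parametric family. Its parameter is an angle of rotation, and its Fisher information is twice the constant $\gamma(\theta)$ of \cite{XS}. Le Cam's expansion can be carried over to the law given an exceedance by treating half of the streams at a time.

Several of the devices are familiar. Representing a cluster of exceedances by its maximum is standard in extreme value theory; see \cite{BP}. Kabluchko \cite{Kab} and Kabluchko and Wang \cite{KW} express the constants for single-sequence scans through the probability that a random walk stays negative. Comparing a conditioned sample with a tilted one is the subject of conditional limit theorems such as \cite{DF}. Hypercontractivity is applied to Gaussian maxima, for a different purpose, in \cite{Chat}. Passing to a grid at a slightly lower level is classical \cite{LLR}. Our chaining argument for that step borrows a random H\"older constant from \cite{JM} and the truncation of likelihood ratios from \cite{WS}.

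Section~2 states the theorem. Section~3 describes the statistic given one exceedance, and Section~4 derives the ARL. Section~5 proves a discretization lemma, which is needed only for windows much longer than $N$. Section~6 contains a brief discussion.

\section{Assumptions and formulation}

Let $y_{n,t}$, for $1\le n\le N$ and $t\ge1$, be independent standard normal variables. A \emph{window} is an interval of integers $I=(k,t]$ with $0\le k<t$. Its length is $|I|=t-k$, and we put
\[
U_{n,I}=|I|^{-1/2}\sum_{i\in I}y_{n,i}.
\]
Given integers $1\le m_0<m_1$, which may depend on $N$, call $I$ \emph{admissible} if $m_0\le |I|<m_1$. The stopping rule is
\[
T=\inf\Bigl\{t:\ \sum_{n=1}^N g(U_{n,I})\ge b\text{ for some admissible }I=(k,t]\Bigr\}.
\]
Let $U$ be standard normal, with density $\phi$ and distribution function $\Phi$. In the notation of \cite{XS},
\begin{gather*}
\psi(\theta)=\log\EE e^{\theta g(U)},\qquad
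\gamma(\theta)=\tfrac12\theta^2\,\EE\{\dot g(U)^2e^{\theta g(U)-\psi(\theta)}\},\\
H(N,\theta)=\frac{\theta[2\pi\ddot\psi(\theta)]^{1/2}}{\gamma(\theta)N^{1/2}}\,e^{N[\theta\dot\psi(\theta)-\psi(\theta)]},\\
\nu(y)=2y^{-2}\exp\Bigl[-2\sum_{j\ge1}j^{-1}\Phi(-yj^{1/2}/2)\Bigr].
\end{gather*}
Here $\dot\psi$ and $\ddot\psi$ are the mean and variance of $g(U)$ under the tilt $e^{\theta g(U)-\psi}$. The function $\nu$ is positive and continuous on $(0,\infty)$, and $\nu(0+)=1$; see \cite{Sieg}. We make two assumptions.
\begin{itemize}
\item[(A1)] The function $g$ is nonconstant, bounded below and locally absolutely continuous. The threshold is $b=N\dot\psi(\theta)$, where $\theta>0$ is fixed and $\ddot\psi(\theta)$ and $\gamma(\theta)$ are finite.
\item[(A2)] As $N\to\infty$, $\log m_1=o(N)$ and $N(m_1-m_0)/m_1\to\infty$.
\end{itemize}

\begin{theorem}\label{main}
Under {\rm(A1)} and {\rm(A2)}, as $N\to\infty$,
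\begin{equation}\label{arl}
\EE T\sim H(N,\theta)\Big/\int_{[2N\gamma(\theta)/m_1]^{1/2}}^{[2N\gamma(\theta)/m_0]^{1/2}}y\,\nu^2(y)\,dy .
\end{equation}
Moreover, $T/\EE T$ converges in law to the unit exponential distribution.
\end{theorem}

From now on we omit the argument $\theta$. Let $W_j$ be a random walk from $0$ with $N(-z,2z)$ steps, where $z>0$. The Sparre Andersen--Spitzer formula \cite[Section XII.7]{Feller} says that
\[
q(z):=\PP\{W_j<0\text{ for all }j\ge1\}=\exp\Bigl[-\sum_{j\ge1}j^{-1}\PP\{W_j\ge0\}\Bigr].
\]
Since $\PP\{W_j\ge0\}=\Phi(-\sqrt{jz/2})$, the definition of $\nu$ reads $q^2(z)=z\,\nu(\sqrt{2z})$. With $q(\infty)=1$, the function $q$ is positive, increasing and continuous on $(0,\infty]$. Put
\begin{equation}\label{lambda}
a=N(\theta\dot\psi-\psi),\qquad
p=\frac{e^{-a}}{\theta(2\pi N\ddot\psi)^{1/2}},\qquad
\lambda=p\int_{m_0}^{m_1}q^4(N\gamma/w)\,dw .
\end{equation}
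The constant $a/N$ is a Kullback--Leibler divergence and is positive. Since $1/H=N\gamma p$, the substitution $y^2=2N\gamma/w$ shows that (\ref{arl}) is the assertion $\EE T\sim1/\lambda$.

\begin{remarks}
(i) In \cite{XS}, $g$ is increasing, twice continuously differentiable and bounded below, or is such a function composed with $u\mapsto u^+$, and $m_1=o(b^r)$ for some $r$. All these cases are included. The conditions on $\theta$ in (A1) are those under which $H$ is finite and positive.

(ii) The second condition in (A2) holds whenever $m_0$ is fixed, and whenever $\limsup m_0/m_1<1$. No condition on $m_0$ is displayed in \cite{XS}, but one is needed if $m_0$ may grow. For $m_0=N^3$ and $m_1=N^3+1$ we have $1/\lambda\sim N^4/(\gamma^2p)$. On the other hand, Lemma~\ref{tilt}(i) below, applied to disjoint windows, gives $\EE T\le(1+o(1))N^3/p$.

(iii) The rules $T_2$ and $T_4$ of \cite{XS} use $g(u)=\log(1-p_0+p_0e^{(u^+)^2/2})$ and $g(u)=[(u^+)^2/2+\log p_0]^+$, where $0<p_0\le1$. Both satisfy (A1) for every $\theta\in(0,1)$.
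\end{remarks}

\section{Properties of the statistic given an exceedance}

Throughout, $N$ is large, and $c,C$ are positive constants that depend only on $g$ and $\theta$ and may change from line to line. Put
\[
f=e^{(\theta g-\psi)/2},\qquad \ell_I=\sum_{n=1}^N2\log f(U_{n,I})=\theta\sum_{n=1}^Ng(U_{n,I})-N\psi .
\]
Then $\EE f^2(U)=1$ and $\EE\dot f^2(U)=\gamma/2$, and an admissible window $I$ raises an alarm when $\ell_I\ge a$.

The distance between $I=(k,t]$ and $J=(k',t']$ is $\|I-J\|=\max(|k-k'|,|t-t'|)$. The correlation of $U_{n,I}$ and $U_{n,J}$ is $\rho_{IJ}=|I\cap J|/(|I||J|)^{1/2}$. For overlapping windows,
\begin{equation}\label{rho}
\rho_{IJ}^{-2}=\Bigl(1+\frac{|I\setminus J|}{|I\cap J|}\Bigr)\Bigl(1+\frac{|J\setminus I|}{|I\cap J|}\Bigr).
\end{equation}

\subsection{Change of measure}

Define $d\PP_I=e^{\ell_I}d\PP$. Under $\PP_I$ the streams are independent and identically distributed, and $\ell_I$ has mean $a$ and variance $N\theta^2\ddot\psi$. Divide the streams into two \emph{halves}, of sizes $\lfloor N/2\rfloor$ and $\lceil N/2\rceil$. Part (i) of the next lemma is the Bahadur--Rao estimate.

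\begin{lemma}\label{tilt}
{\rm(i)} For fixed $\varepsilon\ge0$, $\PP\{\ell_I\ge a-\varepsilon\}\sim e^\varepsilon p$.

{\rm(ii)} If $Y\ge0$ depends on only one half of the streams, then for all real $x$
\[
\EE\{Y;\ \ell_I\ge x\}\le CN^{-1/2}e^{-x}\,\EE_IY .
\]
\end{lemma}

\begin{proof}
The local limit theorem \cite{Stone} concerns a sum $S_N$ of i.i.d.\ nonlattice variables with mean $0$ and finite variance $\sigma^2$. It states that for each $h>0$, uniformly in $x$,
\[
N^{1/2}\PP\{x\le S_N<x+h\}-h\sigma^{-1}\phi\bigl(x/(\sigma N^{1/2})\bigr)\to0 .
\]
It applies under $\PP_I$, because the support of $g(U)$ is a nondegenerate interval. Now
\[
\EE\{Y;\ \ell_I\ge x\}=e^{-x}\,\EE_I\{Ye^{-(\ell_I-x)};\ \ell_I\ge x\}.
\]
For (i), take $Y=1$ and $x=a-\varepsilon$, cut $[x,\infty)$ into intervals of length $h$, and let $N\to\infty$ and then $h\to0$. For (ii), condition on the half that determines $Y$. The sum over the other half falls in any given unit interval with probability at most $CN^{-1/2}$.
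\end{proof}

The lemma has the following consequence.
\begin{itemize}
\item[$(*)$] If a variable depends on only one half of the streams and tends to $0$ in $\PP_I$-probability, then it also tends to $0$ in probability under $\PP\{\,\cdot\mid\ell_I\ge a-\varepsilon\}$. The same is therefore true of a sum of two such variables.
\end{itemize}

\subsection{Distant windows}

\begin{lemma}\label{far}
For all windows $I,J$ and all $x\ge a/2$,
\[
\PP\{\ell_J\ge x\mid\ell_I\ge x\}\le\exp\{-cN\min(1,\|I-J\|/|I|)\}.
\]
\end{lemma}

\begin{proof}
Let $X,X'$ be jointly normal standard vectors in $\mathbb R^N$ with cross-covariance $\rho\ge0$ times the identity. Nelson's inequality \cite{Nelson} states that $\EE F(X)F(X')\le\|F(X)\|_{1+\rho}^2$ for $F\ge0$. Apply it to an indicator, with $\rho=\rho_{IJ}$. Since $\PP\{\ell_I\ge x\}\le e^{-x}$, the conditional probability is at most
\[
\PP\{\ell_I\ge x\}^{(1-\rho)/(1+\rho)}\le e^{-x(1-\rho^2)/4}.
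\]
Finally, either $\rho=0$, or (\ref{rho}) gives $\rho^{-2}\ge1+\|I-J\|/|I|$.
\end{proof}

\subsection{Neighboring windows}

Let $U,V$ be independent standard normal variables. Rotate them to $U_\alpha=U\cos\alpha+V\sin\alpha$ and $V_\alpha=V\cos\alpha-U\sin\alpha$. Then
\[
f(U_\alpha)-f(U)=\int_0^\alpha V_\beta\dot f(U_\beta)\,d\beta .
\]
Rotations act on $L^2$ isometrically and continuously in $\beta$. Hence
\begin{equation}\label{dqm}
\EE[f(U_\alpha)-f(U)]^2\le\gamma\alpha^2/2,\qquad
\EE[f(U_\alpha)-f(U)-\alpha V\dot f(U)]^2=o(\alpha^2).
\end{equation}
Consider the densities $p_\alpha(u,v)=f^2(u\cos\alpha+v\sin\alpha)$ with respect to the standard normal law on $\mathbb R^2$. The second relation in (\ref{dqm}) says that this family is differentiable in quadratic mean at $\alpha=0$, with score $s(u,v)=\theta\dot g(u)v$ and information $2\gamma$. For any such family, Le Cam's expansion \cite[Theorem 7.2]{vdV} states the following. If $X_1,\dots,X_n$ is a sample from $p_0$ and $n^{1/2}\alpha$ converges, then
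\begin{equation}\label{lan}
\sum_{i=1}^n\log\frac{p_\alpha}{p_0}(X_i)=\alpha\sum_{i=1}^ns(X_i)-n\alpha^2\gamma+o_P(1).
\end{equation}

\begin{lemma}\label{near}
Fix $L\ge1$ and $\varepsilon\ge0$. Let $I=(k,t]$, of length $w$, and the integer $d\le k/L$ vary with $N$ so that $N\gamma d/w\to z\in(0,\infty)$. Put $I(i,j)=(k-id,t+jd]$. Conditionally on $\ell_I\ge a-\varepsilon$,
\[
(\ell_{I(i,j)}-\ell_I)_{|i|,|j|\le L}\ \Longrightarrow\ (W_i+W'_j)_{|i|,|j|\le L},
\]
where $(W_i)$, $(W_{-i})$, $(W'_i)$, $(W'_{-i})$, $i\ge0$, are four independent random walks from $0$ with $N(-z,2z)$ steps.
\end{lemma}

\begin{proof}
For $J=I(i,j)$ and $J'=I(i',j')$, formula (\ref{rho}) gives
\begin{equation}\label{rhonear}
2(1-\rho_{JJ'})=(|i-i'|+|j-j'|)\,d/w+O(N^{-2}).
\end{equation}
Put $V_{n,J}=U_{n,J}-\rho_{IJ}U_{n,I}$. These variables are independent of the $U_{n,I}$, and they have the same Gaussian law under $\PP$, under $\PP_I$ and under the conditional law.

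For $J\ne I$ write $\rho_{IJ}=\cos\alpha$, so that $N\alpha^2\gamma\to z(|i|+|j|)$. Under $\PP_I$ the pairs $(U_{n,I},V_{n,J}/\sin\alpha)$ are a sample from $p_0$, and their log likelihood ratio is $\ell_J-\ell_I$. Apply (\ref{lan}) and the law of large numbers to each half of the streams, and use $(*)$. Under the conditional law we obtain
\begin{gather*}
\ell_J-\ell_I=\theta\sum_{n}\dot g(U_{n,I})V_{n,J}-z(|i|+|j|)+o_P(1),\\
N^{-1}\theta^2\sum_n\dot g(U_{n,I})^2=2\gamma+o_P(1).
\end{gather*}
Given the $U_{n,I}$, the sums in the first line form a centered Gaussian field in $J$ that vanishes at $J=I$. We have
\[
\operatorname{Var}(V_{n,J}-V_{n,J'})=2(1-\rho_{JJ'})-(\rho_{IJ}-\rho_{IJ'})^2 .
\]
By (\ref{rhonear}), the variance of an increment of the field therefore tends in probability to $2z(|i-i'|+|j-j'|)$. The limiting means and variances are those of $W_i+W'_j$.
\end{proof}

\section{Average run length}

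Let $m=m(N)$ be any integers with $m/m_1\to\infty$ and $\log m=o(N)$. We first show that
\begin{equation}\label{tail}
\PP\{T\le m\}\sim\lambda m .
\end{equation}

\subsection{The maximizing window}

Near a window of length $w$ the statistic varies on the scale $w/N$, so we thin out the long windows. Fix an integer $K\ge1$, and let $d(w)$ be the largest power of $2$ not exceeding $\max\{1,w/(KN)\}$. The \emph{grid} $G_K$ consists of the admissible windows $I\subset(0,m]$ whose endpoints are multiples of $d(|I|)$. Put
\[
\lambda_K=p\int_{m_0}^{m_1}\frac{q^4(N\gamma d(w)/w)}{d(w)^2}\,dw .
\]
The ratio of this integrand to the one in (\ref{lambda}) is
\[
\nu^2\bigl(\sqrt{2N\gamma d(w)/w}\bigr)\big/\nu^2\bigl(\sqrt{2N\gamma/w}\bigr).
\]
Either $d(w)=1$, or both arguments are at most $\sqrt{2\gamma/K}$. Hence, uniformly in $N$,
\begin{equation}\label{lamK}
\lambda_1\le C\lambda,\qquad\text{and}\qquad\lambda_K/\lambda\to1\ \text{ as }K\to\infty .
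\end{equation}

\begin{lemma}\label{grid}
For fixed $K$ and $\varepsilon\ge0$,
\[
\PP\Bigl\{\max_{I\in G_K}\ell_I\ge a-\varepsilon\Bigr\}\sim e^\varepsilon\lambda_Km,
\qquad\text{and}\qquad p\,|G_K|=O(\lambda_Km).
\]
\end{lemma}

\begin{proof}
Put $x=a-\varepsilon$. Break ties by a fixed ordering of the windows, and let $\pi_I$ be the conditional probability, given $\ell_I\ge x$, that $I$ is the maximizing window in $G_K$. Then
\begin{equation}\label{argmax}
\PP\Bigl\{\max_{I\in G_K}\ell_I\ge x\Bigr\}=\sum_{I\in G_K}\PP\{\ell_I\ge x\}\,\pi_I\sim e^\varepsilon p\sum_{I\in G_K}\pi_I .
\end{equation}

(i) \emph{The value of $\pi_I$.} Let $I\in G_K$ have length $w$. Put $d=d(w)$ and $z_I=N\gamma d/w$, and note that $z_I\ge\gamma/(2K)$. Grid windows within distance $w/4$ of $I$ have endpoints that are multiples of $d/2$, so at most $8j$ of them are at distance $jd/2$. By Lemma~\ref{far}, for every $L\ge0$,
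\begin{equation}\label{farsum}
\sum_{J\in G_K:\ \|I-J\|>Ld}\PP\{\ell_J\ge x\mid\ell_I\ge x\}\le m^2e^{-cN}+\sum_{j>2L}8je^{-cjz_I}.
\end{equation}
Taking $L=0$ shows that $\pi_I\to1=q^4(\infty)$ whenever $z_I\to\infty$.

Call $I$ \emph{interior} if the grid windows within distance $Ld$ of it are exactly the $I(i,j)$ with $|i|,|j|\le L$. Suppose that $I$ is interior and $z_I\to z<\infty$. We have $W_i+W'_j<0$ for all $(i,j)\ne(0,0)$ exactly when each of the four walks is negative at times $1,\dots,L$. So by Lemma~\ref{near}, the conditional probability that $I$ beats these neighbors tends to $\PP\{W_1,\dots,W_L<0\}^4$. This is within $4\sum_{j>L}\Phi(-\sqrt{jz/2})$ of $q^4(z)$. Combining this with (\ref{farsum}) and arguing along subsequences, we get
\begin{equation}\label{pi}
\lim_{L\to\infty}\limsup_{N\to\infty}\ \max_{I\text{ interior}}|\pi_I-q^4(z_I)|=0 .
\end{equation}

(ii) \emph{Counting the windows.} If $m_1/N\to0$, then $d=1$ and $z_I\to\infty$ uniformly. In that case $\sum\pi_I$, $|G_K|$ and $m\lambda_K/p$ are all asymptotic to $m(m_1-m_0)$, and we are done. Passing to subsequences, we may thus suppose that $m_1/N$ is bounded away from $0$. Then (A2) gives
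\begin{equation}\label{wide}
(m_1-m_0)/d(m_1)\to\infty .
\end{equation}

The lengths that occur in $G_K$ are the $w\in[m_0,m_1)$ divisible by $d(w)$. Each occurs $(1+o(1))m/d(w)$ times, so we give it the weight $1/d(w)$. The lengths with $d(w)\le2d(m_0)$ are either all of them or at least $KN$ in number. By (\ref{wide}), the total weight is therefore of larger order than $1/d(m_0)$.

For each value of $d$, only $O(L)$ lengths are within $2Ld$ of $m_0$, of $m_1$ or of a jump of $d(\cdot)$. Their total weight is $O(L/d(m_0))$, which is negligible. For any other length, all but $O(L)$ of the grid windows are interior. Thus the proportion of interior windows tends to $1$. Since $q^4(z_I)\ge q^4(\gamma/(2K))>0$, (\ref{pi}) yields
\[
\sum_{I\in G_K}\pi_I\sim\sum_{I\in G_K}q^4(z_I)\sim m\sum_w\frac{q^4(N\gamma d(w)/w)}{d(w)}\sim\frac{m\lambda_K}{p}.
\]
The last step is a Riemann sum. Indeed, the intervals $[w,w+d(w))$ tile $[m_0,m_1)$, apart from end pieces that contribute $O(1/d(m_0))$. Across each of them $1/z$ changes by at most $1/(N\gamma)$, and $q$ is a positive continuous function of $1/z\in[0,2K/\gamma]$.

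The first assertion now follows from (\ref{argmax}), and the second from the lower bound on $q^4(z_I)$.
\end{proof}

\subsection{Probability of a false alarm}

If $m_1\le2KN$, then $G_K$ contains all admissible windows in $(0,m]$ and $\lambda_K=\lambda$. So when $m_1=O(N)$, Lemma~\ref{grid} already proves (\ref{tail}). For longer windows we use the following lemma, which is proved in Section~5.

\begin{lemma}\label{disc}
For each $\varepsilon\in(0,1]$ there is $\delta>0$ such that the following holds for all large $N$. Let $I_0$ be any window of length $w\ge N$, and let $Q$ be the set of windows within distance $10w/N$ of $I_0$. Then
\[
\PP\{\ell_J\ge a\text{ and }\ell_I<a-\varepsilon\text{ for some }I,J\in Q\text{ with }\|I-J\|\le\delta w/(2N)\}\le\varepsilon p .
\]
\end{lemma}

Given $\varepsilon$, choose $K\ge10/\delta$ so large that $|\lambda_K/\lambda-1|\le\varepsilon$. Suppose that $J\subset(0,m]$ is admissible and not in $G_K$. Then $m_1>|J|\ge2KN$, so (\ref{wide}) applies.

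It follows that one of the two consecutive multiples of $d(|J|)$ enclosing $|J|$ is a grid length. Adjusting first the length of $J$ and then its position, we find $I\in G_K$ with $\|I-J\|\le4d(|J|)\le4|J|/(KN)$. In the same way we find $I_0\in G_1$ with $\|I_0-J\|\le4|J|/N$. For large $N$ we have $|I_0|\ge4|J|/5\ge N$, so $I$ and $J$ form a pair as in Lemma~\ref{disc}. Therefore
\[
\PP\Bigl\{\max_{G_K}\ell_I\ge a\Bigr\}\le\PP\{T\le m\}\le\PP\Bigl\{\max_{G_K}\ell_I\ge a-\varepsilon\Bigr\}+\varepsilon p\,|G_1| .
\]
By Lemma~\ref{grid} and (\ref{lamK}), all limit points of $\PP\{T\le m\}/(\lambda m)$ lie between $1-\varepsilon$ and $e^\varepsilon(1+\varepsilon)+C\varepsilon$. Letting $\varepsilon\to0$ proves (\ref{tail}).

\subsection{Proof of Theorem \ref{main}}

Take $m=Nm_1$. Then (\ref{tail}) holds for both $m$ and $m+m_1$, and $\lambda m\le pm_1m\to0$.

Let $T'$ be the first multiple $jm$ of $m$ such that some admissible window inside $((j-1)m,jm]$ raises an alarm. Then $T\le T'$, and $T'/m$ is geometric with success probability $\PP\{T\le m\}$. Hence $\lambda\EE T'\to1$, and $\lambda T'$ converges in law to the unit exponential.

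For a lower bound on $\EE T$, suppose that $jm<T\le(j+1)m$. Then $T>(j-1)m$, and some admissible window inside $(jm-m_1,(j+1)m]$ raises an alarm. These two events are independent, and the second has probability at most $\PP\{T\le m+m_1\}$. Summing over $j\ge0$ gives
\[
1\le\PP\{T\le m+m_1\}\sum_{j\ge0}\PP\{T>(j-1)m\}\le\PP\{T\le m+m_1\}\,(2+\EE T/m).
\]
Thus $\liminf\lambda\EE T\ge1$. It follows that $\lambda\EE T\to1$ and $\lambda\EE|T'-T|\to0$, which proves both assertions. \qed

\section{Long windows}

It remains to prove Lemma~\ref{disc}. Call $I,J\in Q$ \emph{close} if $\|I-J\|\le\delta w/(2N)$. For real $x$, let $A_x$ be the event that $\ell_J\ge x$ and $\ell_I<x-\varepsilon$ for some close pair.

For $h\ge0$, let $Q_h$ consist of the windows in $Q$ whose endpoints differ from those of $I_0$ by multiples of $2^h$. A \emph{link} of size $\Delta=2^hN/w$ is an ordered pair in $Q_h$ at distance $2^h$. Then $\Delta\le20$, there are at most $C\Delta^{-2}$ links of size $\Delta$, and (\ref{rho}) gives $1-\rho_{IJ}\le C\Delta/N$ on each of them. Rounding endpoints toward those of $I_0$, one binary digit at a time, shows the following.
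\begin{itemize}
\item Every $J\in Q$ is joined to $I_0$ by a path with at most one link of each size.
\item Close windows are joined by a path with at most two links of each size, all of size at most $\delta$.
\item There is a set of at most $C\delta^{-2}$ windows in $Q$ such that every $J\in Q$ is close to one of them.
\end{itemize}
Fix $B$ with $B^2/2>a/N$. The event $\Omega=\{\max_n|U_{n,I_0}|\le BN^{1/2}\}$ then satisfies $\PP(\Omega^c)=o(p)$. Define
\[
R=\sup_x\ e^x\,\PP\Bigl\{\max_{J\in Q}\ell_J\ge x,\ \Omega\Bigr\}.
\]
This is finite, since $R\le|Q|$. We shall bound $\PP(A_x\cap\Omega)$ in terms of $R$, and then use that bound to estimate $R$ itself.

\medskip
(i) \emph{A H\"older constant for each stream.} Consider one stream and omit its index. Write $U=U_{I_0}$ and $U_J=\rho_{I_0J}U+V_J$, where the $V_J$ are independent of $U$. On a link $(I,J)$ of size $\Delta$, both $|\rho_{I_0I}-\rho_{I_0J}|$ and $\operatorname{Var}(V_I-V_J)$ are at most $C\Delta/N$. Let $\xi$ be the maximum of $N^{1/2}|V_I-V_J|/\Delta^{1/4}$ over all links. For $y\ge1$, the union bound gives
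\[
\PP\{\xi>y\}\le\sum_\Delta C\Delta^{-2}\exp(-cy^2\Delta^{-1/2})\le Ce^{-cy^2}.
\]
Put $M=C(1+\xi)N^{-1/2}$, with $C$ large. If $|U|\le BN^{1/2}$, then $|U_I-U_J|\le M\Delta^{1/4}$ on every link, and $|U_J-U|\le M$ for every $J\in Q$. Define $D\ge0$ by
\[
D^2=\mathbf 1\{|U|\le BN^{1/2}\}\;M\int_{U-M}^{U+M}\dot f^2(u)\,du .
\]
By the Cauchy--Schwarz inequality, on $\Omega$ every link satisfies
\begin{equation}\label{holder}
|f(U_I)-f(U_J)|\le D\Delta^{1/8}.
\end{equation}
If $|v|\le BN^{1/2}$ and $|u-v|\le M$, then $\phi(v)\le\phi(u)\exp(BN^{1/2}M+M^2/2)$. Since $M$ is independent of $U$, Fubini's theorem gives
\begin{equation}\label{ED}
\EE D^2\le\EE\dot f^2(U)\cdot\EE\{2M^2\exp(BN^{1/2}M+M^2/2)\}\le C/N .
\end{equation}
Write $D_n$ for the value of $D$ in stream $n$. Call $J\in Q$ \emph{rough} if $f(U_{n,J})<\delta^{1/16}D_n$ for some $n$.

\medskip
(ii) \emph{Rough windows.} Let $\ell^{(n)}_J$ and $\Omega^{(n)}$ be defined like $\ell_J$ and $\Omega$, but without stream $n$. That stream is independent of the others, it satisfies $|U_{n,I_0}|\le BN^{1/2}$ with probability at least $1/2$, and $\log f$ is bounded below. Hence for all $y$,
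\[
\PP\Bigl\{\max_{J\in Q}\ell_J^{(n)}\ge y,\ \Omega^{(n)}\Bigr\}\le CRe^{-y}.
\]
If $J$ is rough because of stream $n$ and $\ell_J\ge x$, then $\ell_J^{(n)}\ge x-\log(\delta^{1/8}D_n^2)$. Condition on stream $n$, sum over $n$ and use (\ref{ED}). This gives
\begin{equation}\label{rough}
\PP\{\ell_J\ge x\text{ for some rough }J,\ \Omega\}\le CNRe^{-x}\delta^{1/8}\,\EE D^2\le C\delta^{1/8}Re^{-x}.
\end{equation}

\medskip
(iii) \emph{The other windows.} Take $\delta$ so small that $\sum\Delta^{1/16}\le1/4$ and $\sum\Delta^{1/32}\le\varepsilon$ along each of the paths joining close windows. Suppose that $\Omega$ occurs, and that $A_x$ occurs through a pair $I,J$ in which $J$ is not rough.

Follow the path from $J$ to $I$. By (\ref{holder}), a link of size $\Delta\le\delta$ changes $f(U_{n,\cdot})$ by at most $\Delta^{1/16}f(U_{n,J})$. So $f(U_{n,\cdot})$ stays above $f(U_{n,J})/2$ along the path. Also, $\ell$ must fall by more than $\Delta^{1/32}$ on some link. The first such link $(J',I')$ satisfies
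\begin{equation}\label{badlink}
\ell_{J'}\ge x-1,\qquad\ell_{J'}-\ell_{I'}>\Delta^{1/32},\qquad
r_n:=\frac{f(U_{n,I'})}{f(U_{n,J'})}\ge1-\eta\ \text{ for all }n,
\end{equation}
where $\eta=2\Delta^{1/16}\le1/2$.

We bound the probability of (\ref{badlink}) for a fixed link. At least half of the fall in $\ell$ comes from one half of the streams. For that half, the product
\[
Y=\prod_nr_n^{-1/\eta}\,\mathbf 1\{r_n\ge1-\eta\}
\]
is at least $\exp(\Delta^{1/32}/(4\eta))=\exp(\Delta^{-1/32}/8)$. By Taylor's theorem, for all $r>0$,
\[
r^{-1/\eta}\,\mathbf 1\{r\ge1-\eta\}\le1+(1-r)/\eta+12(1-r)^2/\eta^2 .
\]
Since $\EE_{J'}r_n^2=1$, the first relation in (\ref{dqm}) gives
\[
2\,\EE_{J'}(1-r_n)=\EE_{J'}(1-r_n)^2=\EE[f(U_{n,I'})-f(U_{n,J'})]^2\le C\Delta/N .
\]
Thus $\EE_{J'}Y\le\exp(C\Delta/\eta^2)\le C$ for either half. By Lemma~\ref{tilt}(ii), the event (\ref{badlink}) has probability at most $CN^{-1/2}e^{-x}\exp(-\Delta^{-1/32}/8)$. The sum of this bound over all links of size at most $\delta$ is at most $C\delta N^{-1/2}e^{-x}$.

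\medskip
(iv) \emph{Conclusion.} Combining (ii) and (iii), we have for all $x$ and all $\delta\le\delta_0(\varepsilon)$
\begin{equation}\label{self}
\PP(A_x\cap\Omega)\le C\delta^{1/8}(R+N^{-1/2})\,e^{-x}.
\end{equation}
First take $\varepsilon=1$. If $\max_Q\ell_J\ge x$, then either $A_x$ occurs or $\ell_I\ge x-1$ at one of $C\delta^{-2}$ fixed windows. By Lemma~\ref{tilt}(ii) with $Y=1$,
\[
R\le C\delta^{-2}N^{-1/2}+C\delta^{1/8}(R+N^{-1/2}).
\]
Since $R$ is finite, one small fixed value of $\delta$ gives $R\le CN^{-1/2}$.

Now return to (\ref{self}) with the given $\varepsilon$ and with $x=a$. We obtain $\PP(A_a)\le C\delta^{1/8}p+o(p)$, uniformly in $I_0$. This is at most $\varepsilon p$ if $\delta$ is small and $N$ is large. \qed

\section{Discussion}

The proof gives each factor of the false alarm rate (\ref{lambda}) a direct meaning. The factor $p$ is the probability that a given window exceeds the threshold. For lengths $w$ of order $N$, the factor $q^4(N\gamma/w)$ is the probability that the statistic then stays lower as either endpoint is moved in either direction.

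The event that a window is the maximizer depends locally only on the differences $\ell_J-\ell_I$. For this reason their joint law with the overshoot $\ell_I-a$ is never needed, and the one-sided comparison $(*)$ can replace a conditional local limit theorem. The exact decomposition (\ref{argmax}) and the bounds of Section~4.3 take the place of the Poisson approximation and of uniform integrability. Since the regularity of $g$ enters only through $\EE\dot f^2(U)<\infty$, the smoothing of $g(u^+)$ and the interchange of limits described in \cite{XS} are also unnecessary.

Normality of the observations is used in Nelson's inequality and in splitting $U_{n,J}$ into a multiple of $U_{n,I}$ and an independent remainder. Other distributions would need substitutes for both. We have not considered the expected detection delay, which \cite{XS} treats separately, with $N$ fixed, by nonlinear renewal theory.

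\begin{thebibliography}{99}
\bibitem{BP} Basrak, B. and Planini\'c, H. (2018). Compound Poisson approximation for regularly varying fields with application to sequence alignment. arXiv:1809.00723.
\bibitem{CXG} Cao, Y., Xie, Y. and Gebraeel, N. (2015). Multi-sensor slope change detection. arXiv:1509.00114.
\bibitem{Chat} Chatterjee, S. (2008). Chaos, concentration, and multiple valleys. arXiv:0810.4221.
\bibitem{DF} Diaconis, P. and Freedman, D. (1988). Conditional limit theorems for exponential families and finite versions of de Finetti's theorem. \emph{J. Theoret. Probab.} \textbf{1} 381--410.
\bibitem{Feller} Feller, W. (1971). \emph{An Introduction to Probability Theory and Its Applications}, Vol.~II, 2nd ed. Wiley.
\bibitem{JM} Jain, N. C. and Marcus, M. B. (1975). Central limit theorems for $C(S)$-valued random variables. \emph{J. Funct. Anal.} \textbf{19} 216--231.
\bibitem{Kab} Kabluchko, Z. (2007). Extreme-value analysis of standardized Gaussian increments. arXiv:0706.1849.
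\bibitem{KW} Kabluchko, Z. and Wang, Y. (2012). Limiting distribution for the maximal standardized increment of a random walk. arXiv:1211.3301.
\bibitem{LLR} Leadbetter, M. R., Lindgren, G. and Rootz\'en, H. (1983). \emph{Extremes and Related Properties of Random Sequences and Processes}. Springer.
\bibitem{Nelson} Nelson, E. (1973). The free Markoff field. \emph{J. Funct. Anal.} \textbf{12} 211--227.
\bibitem{Sieg} Siegmund, D. (1985). \emph{Sequential Analysis: Tests and Confidence Intervals}. Springer.
\bibitem{SV} Siegmund, D. and Venkatraman, E. S. (1995). Using the generalized likelihood ratio statistic for sequential detection of a change-point. \emph{Ann. Statist.} \textbf{23} 255--271.
\bibitem{SY} Siegmund, D. and Yakir, B. (2008). Detecting the emergence of a signal in a noisy image. \emph{Stat. Interface} \textbf{1} 3--12.
\bibitem{SYZ10} Siegmund, D., Yakir, B. and Zhang, N. R. (2010). Tail approximations for maxima of random fields by likelihood ratio transformations. \emph{Sequential Anal.} \textbf{29} 245--262.
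\bibitem{SYZ11} Siegmund, D., Yakir, B. and Zhang, N. R. (2011). Detecting simultaneous variant intervals in aligned sequences. \emph{Ann. Appl. Stat.} \textbf{5} 645--668.
\bibitem{Stone} Stone, C. (1965). A local limit theorem for nonlattice multi-dimensional distribution functions. \emph{Ann. Math. Statist.} \textbf{36} 546--551.
\bibitem{vdV} van der Vaart, A. W. (1998). \emph{Asymptotic Statistics}. Cambridge Univ. Press.
\bibitem{WS} Wong, W. H. and Shen, X. (1995). Probability inequalities for likelihood ratios and convergence rates of sieve MLEs. \emph{Ann. Statist.} \textbf{23} 339--362.
\bibitem{XS} Xie, Y. and Siegmund, D. (2013). Sequential multi-sensor change-point detection. \emph{Ann. Statist.} \textbf{41} 670--692.
\bibitem{Yakir} Yakir, B. (2013). \emph{Extremes in Random Fields: A Theory and Its Applications}. Wiley.
\end{thebibliography}

\end{document}
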